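# The law of the reach of Gaussian level sets and random algebraic varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees in geometric inference depend on the reach of the unknown set. We determine its distribution for several standard random sets. Let $Z$ be a common level set of $k\le d$ independent, stationary, $C^3$ Gaussian fields on $\mathbb R^d$ whose covariances tend to zero. As $\epsilon\to0$, the probability that the reach of $Z$ in a cube $W$ is below $\epsilon$ is asymptotic to $1-\exp(-c|W|\epsilon^2)$, uniformly over cubes of side at least one. The constant $c$ is explicit. Laws of the same form hold for the reach and $r$-convexity of the excursion sets of such fields, for varieties cut out by Kostlan polynomials of a common degree $D\ge2$, and for nodal lines of random spherical harmonics of large degree. For Kostlan varieties of large degree we also find the probability that a bottleneck, rather than curvature, determines the reach. For curves it is $(\pi+6)/(7\pi+22)$.

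## 1 Introduction

The reach of a closed set, introduced by Federer [11], is the largest distance within which nearest points in the set are unique. It dictates how densely the set must be sampled for its topology to be recovered [16]. The weaker notion of $r$-convexity plays a similar role in set estimation [10].

Much recent work concerns inferring the reach from data. The reach of a compact submanifold is attained either at a point of high curvature or across a bottleneck [1], and the optimal estimation rates differ in the two cases [2]. Cotsakis [9] gives computable upper bounds for the reach and $r$-convexity of general sets, proves that the two agree for sets bounded by $C^1$ hypersurfaces, and introduces the $\beta$-reach, which ignores features smaller than $\beta$. Excursion sets of random fields motivate his convergence experiments. In them he substitutes two deterministic sets of known reach, one limited by curvature and one by a bottleneck. This raises two questions. How large is the reach of an actual random level set, and which mechanism limits it?

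For algebraic sets, the reach has been bounded from below through condition numbers [8, 13]. These bounds are linear in the distance to the singular systems, so for random polynomials they bound $\mathbb P(\mathrm{reach}<\epsilon)$ by a quantity of order $\epsilon$ at best. Related estimates underlie the stability of nodal sets [15] and sufficient mesh sizes for planar Gaussian level sets [6, 14]. In a different model, the reach of a fixed manifold embedded by a growing number of Gaussian coordinates has a deterministic limit [3]. The closest result to ours is that of Feng, Götze and Yao [12], who find the limit law of the smallest gap between zeros of a stationary Gaussian process on the line. That gap is twice the reach of the zero set. We know of no earlier limit law for the reach of a random level set of positive dimension.

We prove such a law in every dimension and codimension (Theorem 1). No rate of decay of correlations is needed, so monochromatic random waves are included. The reach in a window of volume $V$ is always of order $V^{-1/2}$. For Kostlan varieties the law holds uniformly in the degree, and the tail has exact order $\epsilon^2$ (Theorem 2). Theorem 4 answers the second question for these varieties: both mechanisms occur, but bottlenecks become very rare as the dimension grows.

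The proofs show that a small reach is almost always caused by a *neck*, a place where the level set is close to a small quadric. We compute the reach of a neck and show that necks are asymptotically Poisson. The second step uses the Kac–Rice formula and factorial moments, as in [12]; see [5] for the different regime of high local maxima. The volume argument in Lemma 3 refines an idea of Nazarov and Sodin [15].

Section 2 introduces the notation and defines necks. Section 3 states the results, and Section 4 evaluates the constants in examples. The proofs are in Section 5.

## 2 Definitions and important notions

We write $|\cdot|$ for the Euclidean norm and for volume, $B(x,r)$ for a closed ball, and $\delta_A$ for the distance to a set $A$. Spheres carry their surface measure, which is counting measure on $\mathbb S^0$.

A symmetric operator $Q$ is identified with the form $Q[v]=v\cdot Qv$. Its operator norm is $\|Q\|$ and its largest eigenvalue is $\lambda_{\max}(Q)$. Its *smallest positive* eigenvalue is $\lambda_+(Q)$, with $\lambda_+(Q)=\infty$ if there is none.

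### 2.1 The reach and related concepts in a window

For a closed set $A\subseteq\mathbb R^N$ and $x\in A$, let $\mathrm{Tan}(A,x)$ be the tangent cone and put
$$\tau_A(x):=\inf_{y\in A\setminus\{x\}}\frac{|y-x|^2}{2\,\delta_{\mathrm{Tan}(A,x)}(y-x)}.\tag{1}$$
Federer's formula [11, Theorem 4.18] states that $\mathrm{reach}(A)=\inf_{x\in A}\tau_A(x)$. Each quotient in (1) is at least $|y-x|/2$. At a smooth boundary point of a domain, $\tau_A(x)$ is the radius of the largest open ball that is tangent at $x$ and misses $A$.

**Definition 1.** Let $A_{\bullet r}$ be the complement of the union of all closed balls of radius $r$ that miss $A$. For $W\subseteq\mathbb R^N$ and $\beta>0$, put
$$\mathrm{reach}(A;W):=\inf_{x\in A\cap W}\tau_A(x),\qquad \mathrm{rconv}(A;W):=\sup\{r:A_{\bullet r}\cap W=A\cap W\},$$
$$\mathrm{reach}_\beta(A;W):=\inf\Big\{\frac{|a_2-a_1|^2}{8x}+\frac x2:\ a_1\in A\cap W,\ a_2\in A,\ x=\delta_A\Big(\frac{a_1+a_2}2\Big)\ge\beta\Big\}.$$

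For $W=\mathbb R^N$ these are the quantities studied in [9].

### 2.2 Necks

Let $\Phi$ be a $C^3$ map from an open subset of $\mathbb R^N$ to $\mathbb R^K$, with $K\le N$. For a point $x$ and a unit vector $\omega\in\mathbb R^K$, let $P$ be the derivative $\nabla\Phi(x)$ followed by the projection onto $\omega^\perp$. Put
$$\Delta(x,\omega):=\left|\det\begin{pmatrix}\nabla^2(\omega\cdot\Phi)(x)&P^T\\ P&0\end{pmatrix}\right|.$$
If $P$ is onto, let $Q$ be the restriction of the form $\nabla^2(\omega\cdot\Phi)(x)$ to $E:=\ker P$. Then $\dim E=N-K+1$ and $\Delta=\det(PP^T)\,|\det Q|$. For $K=1$ this reads $Q=\omega\nabla^2\Phi(x)$ and $\Delta=|\det Q|$.

**Definition 2.** A *neck* of $\Phi$ is a zero $(x,\omega,t)$, with $t>0$, of
$$\Psi(x,\omega,t):=\big(\Phi(x)+t\omega,\ \omega\cdot\nabla\Phi(x)\big).$$
Equivalently, $x$ is a critical point of $|\Phi|$ with value $t>0$. If $\Delta(x,\omega)>0$, the *radius* of the neck is
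$$r:=\sqrt{2t\,\lambda_+(Q)}\,/\,\|Q\|\in(0,\infty].\tag{2}$$

For small $t$, the zero set of $\Phi$ near $x$ resembles the quadric $\{v\in E:Q[v]=2t\}$, and its reach there is close to $r$ (Lemma 2).

For a map $F$ on the sphere of radius $R$, we apply these definitions to $\Phi(x)=(F(Rx/|x|),\,|x|-R)$. Its necks lie on the sphere and are the critical points of $|F|$ with positive value. The quantities $Q$ and $\Delta$ agree with those of $F$ in normal coordinates.

## 3 The reach of random sets

### 3.1 Level sets and excursion sets of stationary fields

Let $F:\mathbb R^d\to\mathbb R^k$ be a Gaussian field and let $u\in\mathbb R^k$. For $\omega\in\mathbb S^{k-1}$, let $p_\omega$ be the density of $(F(0),\omega\cdot\nabla F(0))$ at $(u,0)$. Write $\mathbb P_\omega$ and $\mathbb E_\omega$ for conditioning on this value. With $\Delta$ and $Q$ evaluated for $\Phi=F-u$ at $(0,\omega)$, put
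$$c:=\frac12\int_{\mathbb S^{k-1}}p_\omega\,\mathbb E_\omega\Big[\Delta\,\frac{\|Q\|^2}{\lambda_+(Q)}\Big]\,d\omega.\tag{3}$$
For $k=1$, define $c'$ by the same formula with $\|Q\|$ replaced by $\max\{\lambda_{\max}(\nabla^2F(0)),0\}$.

**Theorem 1.** *Let $1\le k\le d$. Suppose that the components of $F$ are independent, centered, stationary Gaussian fields with $C^3$ paths and positive variance, and that their covariances tend to zero at infinity. Let $Z=F^{-1}(u)$. Then $0<c<\infty$, and*
$$\mathbb P\big(\mathrm{reach}(Z;W)<\epsilon\big)\sim1-\exp(-c\,|W|\,\epsilon^2)\qquad(\epsilon\to0),\tag{4}$$
*uniformly over cubes $W$ of side at least $1$.*

*If $k=1$ and $A=\{F\ge u\}$, then $0<c'<\infty$, and (4) holds for both $\mathrm{reach}(A;W)$ and $\mathrm{rconv}(A;W)$ with $c'$ in place of $c$.*

Here $\sim$ means that the ratio tends to $1$. In a fixed window, (4) gives the tail $c|W|\epsilon^2$. In a growing window it gives the Rayleigh law
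$$\mathbb P\big(|W|^{1/2}\,\mathrm{reach}(Z;W)>s\big)\to e^{-cs^2}.$$

The following corollaries keep the hypotheses of Theorem 1. The first says that at intermediate scales the $\beta$-reach is as small as its definition allows.

**Corollary 1.** *If $\beta\to0$ and $|W|\beta^2\to\infty$, then $\mathrm{reach}_\beta(Z;W)/\beta\to1$ in probability.*

The second identifies the pixel size at which a binary image begins to lose components.

**Corollary 2.** *Let $k=1$ and $h\to0$. Consider the event that every component of $\mathbb R^d\setminus Z$ contained in $W$ meets $h\mathbb Z^d$. Its probability tends to $1$ if $|W|h^2\to0$. It tends to $0$ if $|W|h^2\to\infty$, provided that $\nabla^2F(0)$ is definite with positive probability given $F(0)=u$.*

### 3.2 Random algebraic varieties and spherical harmonics

A *Kostlan polynomial* of degree $D$ is the centered Gaussian homogeneous polynomial on $\mathbb R^{d+1}$ with covariance $(x\cdot y)^D$. Let $Z_D\subset\mathbb S^d$ be the common zero set of $k\le d$ independent copies, and let $m=d-k$. The reach of $Z_D$ is taken in $\mathbb R^{d+1}$, and is infinite if $Z_D$ is empty.

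Let $\Xi$ be a GOE matrix of size $m+1$, normalized to have variance $2$ on the diagonal and $1$ off it. Put
$$\gamma_m:=\mathbb E\Big[|\det\Xi|\,\frac{\|\Xi\|^2}{\lambda_+(\Xi)}\Big],\qquad C_{d,k}:=\frac{|\mathbb S^d|\,|\mathbb S^{k-1}|\;d!}{4\,(2\pi)^{(d+k)/2}\,(m+1)!}\,\gamma_m .$$

**Theorem 2.** *Fix $1\le k\le d$. As $\epsilon\to0$, uniformly in $D\ge2$,*
$$\mathbb P\big(\mathrm{reach}(Z_D)<\epsilon\big)\sim1-\exp\big(-C_{d,k}\,D^{k/2}(D-1)^{m/2+1}\,\epsilon^2\big).$$

In particular, for fixed $D$ and $p>0$, the moment $\mathbb E[\mathrm{reach}(Z_D)^{-p}]$ is finite exactly when $p<2$. As $D\to\infty$, the variable $D^{(d+2)/4}\,\mathrm{reach}(Z_D)$ has a Rayleigh limit.

**Theorem 3.** *Let $N_\ell\subset\mathbb S^2$ be the zero set of the rotation-invariant Gaussian spherical harmonic of degree $\ell$. For every $s>0$,*
$$\lim_{\ell\to\infty}\mathbb P\big(\ell^2\,\mathrm{reach}(N_\ell)>s\big)=\exp\Big(-\frac{3s^2}{16\sqrt2}\Big).$$

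### 3.3 Curvature or bottleneck

A *double normal* of a submanifold is a chord that is normal to it at both ends. By [1, Theorem 3.4], a smooth compact submanifold of positive dimension, without boundary and of reach $\tau$, satisfies at least one of the following:

- **(B)** it has a double normal of length $2\tau$;
- **(C)** one of its geodesics has curvature $1/\tau$ at some point.

Call a form $Q$ of *bottleneck type* if it has exactly one positive eigenvalue, and this exceeds the moduli of all the others. Call it of *curvature type* if $\lambda_+(Q)<\|Q\|$.

**Theorem 4.** *Fix $d$ and $k$ with $m=d-k\ge1$. As $D\to\infty$, the probability that $Z_D$ satisfies (B) tends to*
$$b_m:=\gamma_m^{-1}\,\mathbb E\big[|\det\Xi|\,\|\Xi\|\,;\ \Xi\text{ is of bottleneck type}\big],$$
*and the probability that it satisfies (C) tends to $1-b_m$. One has*
$$b_1=\frac{\pi+6}{7\pi+22}\approx0.208,$$
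*and $b_m\le e^{-\kappa m^2}$ for some $\kappa>0$ and all large $m$.*

## 4 Explicit constants

**Example 1 (Zeros on the line).** Let $d=k=1$, $u=0$ and $\mathrm{Var}\,F(0)=1$. With $\sigma_2$ and $\sigma_4$ the second and fourth spectral moments, (3) gives $c=(\sigma_4-\sigma_2^2)/(4\pi\sqrt{\sigma_2})$. This is the setting of [12].

**Example 2 (Curves).** For $m=1$, the eigenvalues of $\Xi$ are $a\pm q$, where $q=(a_1^2+a_2^2)^{1/2}$ and $(a,a_1,a_2)$ is a standard Gaussian vector. Adding the integrand of $\gamma_1$ at $\Xi$ and at $-\Xi$ gives
$$2q(q+|a|)^2\quad\text{if }|a|<q,\qquad\qquad (q+|a|)^3\quad\text{if }|a|>q.$$
In the first expression, the bottleneck type contributes $(q-|a|)(q+|a|)^2$.

Write $(q,|a|)=\chi(\cos\phi,\sin\phi)$. Then $\mathbb E\chi^3=8\sqrt{2/\pi}$, and $\phi$ is independent of $\chi$ with density $\cos\phi$ on $[0,\pi/2]$. We have
$$\int_0^{\pi/4}2\cos^2\phi\,(\cos\phi+\sin\phi)^2d\phi+\int_{\pi/4}^{\pi/2}\cos\phi\,(\cos\phi+\sin\phi)^3d\phi=\frac{7\pi+22}{16},$$
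$$\int_0^{\pi/4}\cos\phi\,(\cos\phi-\sin\phi)(\cos\phi+\sin\phi)^2d\phi=\frac{\pi+6}{16}.$$
This gives the value of $b_1$, and $\gamma_1=\sqrt{2/\pi}\,(7\pi+22)/4$. For curves on $\mathbb S^2$, Theorem 2 therefore yields
$$\lim_{D\to\infty}\mathbb P\big(D\cdot\mathrm{reach}(Z_D)>s\big)=\exp\Big(-\frac{7\pi+22}{4\pi}\,s^2\Big).$$

**Example 3 (The random plane wave).** Let $d=2$, $k=1$, $u=0$, and let the covariance be $J_0(|x|)$. Then $p_\omega=1/(\pi\sqrt{2\pi})$. Given $F(0)=0$, the Hessian is traceless, with eigenvalues $\pm q$ where $8q^2$ is chi-squared with two degrees of freedom. Hence $\mathbb Eq^3=3\sqrt\pi/32$ and $c=p_\omega\,\mathbb Eq^3=3/(32\sqrt2\,\pi)$.

## 5 Proofs and technical results

### 5.1 The geometry of a neck

The derivative of $\Psi$ sends $(\dot x,\dot\omega,\dot t)$, with $\dot\omega\perp\omega$, to
$$\big(\nabla\Phi\,\dot x+t\dot\omega+\dot t\omega,\ \ \nabla^2(\omega\cdot\Phi)\,\dot x+P^T\dot\omega\big).$$
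Its absolute determinant is therefore $\Delta(x,\omega)$ at $t=0$, and $\Delta(x,\omega)+O(t)$ in general. Note also that an upper bound on the $C^2$ norm of $\Phi$, together with a positive lower bound on $\Delta$, bounds the singular values of $P$ and $Q$ from below.

**Lemma 1.** *For each $L$ there are $\eta,C>0$ with the following property. Suppose that $\|\Phi\|_{C^3(B(z,1/4))}\le L$, that $\Delta(z,\omega)\ge1/L$, and that $\alpha:=|\Psi(z,\omega,0)|\le\eta^2$. Then $\Psi$ has a zero $(x,\omega',t)$ within $C\alpha$ of $(z,\omega,0)$. Its only other zero over $B(z,\eta)$ is $(x,-\omega',-t)$.*

*Proof.* By the inverse function theorem, $\Psi$ is injective on a neighborhood of $(z,\omega,0)$ whose size depends only on $L$, and it has a zero within $C\alpha$.

Any zero $(x,\omega',t)$ with $|x-z|\le\eta$ satisfies $|t|+|\omega'\cdot\nabla\Phi(z)|\le C\eta$. The lower bound on the singular values of $P$ puts $\omega'$ within $C\eta$ of $\pm\omega$. For small $\eta$, either this zero or $(x,-\omega',-t)$ lies in the neighborhood of injectivity. ∎

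**Lemma 2.** *Let $\Phi_n$ be bounded in $C^3(B(0,1/8))$, with necks $(0,\omega_n,t_n)$ such that $t_n\to0$ and $\Delta$ is bounded below. Let $r_n$ be their radii, and let $Z_n$ be closed sets that agree with $\Phi_n^{-1}(0)$ in the ball. After rotating and passing to a subsequence, assume that $\omega_n=\omega$, $E_n=E$ and $Q_n\to Q$.*

*(a) The limits of convergent sequences of points of $t_n^{-1/2}Z_n$ are exactly the points of $\mathcal Q:=\{a\in E:Q[a]=2\}$.*

*(b) If $x_n\in Z_n$, $x_n\to0$ and $\tau_{Z_n}(x_n)\to0$, then $r_n\le(1+o(1))\,\tau_{Z_n}(x_n)$.*

*(c) If $r_n<\infty$, there are $x_n\in Z_n$ with $|x_n|=O(\sqrt{t_n})$ and $\tau_{Z_n}(x_n)\sim r_n$.*

*(d) If $Q$ is of curvature type, there is no sequence of double normals of $Z_n$ tending to $0$ with length $\sim2r_n$. If $Q$ is of bottleneck type, there is no sequence of points tending to $0$ at which a geodesic of $Z_n$ has curvature $\sim1/r_n$.*

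*For $K=1$, items (b) and (c) also hold for $\tau_{A_n}$, where $A_n=\{\Phi_n\ge0\}$, if $\|Q\|$ in (2) is replaced by $\max\{\lambda_{\max}(\omega Q),0\}$.*

Since the lemma applies to arbitrary sequences, its estimates are uniform over necks with given bounds. We use it in that form.

*Proof.* Put $g_n=\omega\cdot\Phi_n$, and let $\Sigma_n$ be the set where the $\omega^\perp$-component of $\Phi_n$ vanishes. In a fixed neighborhood of $0$, $\Sigma_n$ is a graph over $E$, tangent to $E$ at $0$, with uniformly bounded curvature. There $Z_n=\Sigma_n\cap\{g_n=0\}$.

Let a bar denote projection onto $E$. For $x\in\Sigma_n$, let $w(x)$ be the projection of $\nabla g_n(x)$ onto $T_x\Sigma_n$. Since $g_n(0)=-t_n$ and $\nabla g_n(0)=0$,
$$g_n(x)=-t_n+\tfrac12Q_n[\bar x]+O(|x|^3),\qquad w(x)=Q_n\bar x+O(|x|^2).\tag{5}$$
In particular $|w(x)|\asymp|x|$ near $0$. The first expansion shows that every limit in (a) lies on $\mathcal Q$. Conversely, $Q[\cdot]-2$ changes sign along the ray through each point of $\mathcal Q$, so the intermediate value theorem completes (a).

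Let $x\ne y$ be points of $Z_n$ tending to $0$, and put $v=(y-x)/|y-x|$. Taylor's formula at $x$ gives
$$\nabla g_n(x)\cdot(y-x)=-\tfrac12\big(Q[\bar v]+o(1)\big)|y-x|^2.$$
The component of $y-x$ normal to $\Sigma_n$ at $x$ is $O(|y-x|^2)$, and $\nabla g_n(x)\to0$. So the same identity holds with $w(x)$ in place of $\nabla g_n(x)$. The normal space of $Z_n$ at $x$ is the orthogonal sum of that of $\Sigma_n$ and the line spanned by $w(x)$. As $w(x)\to0$, we obtain
$$\frac{2\,\delta_{T_xZ_n}(y-x)}{|y-x|^2}=\frac{|Q[\bar v]|+o(1)}{|w(x)|}.\tag{6}$$

Next, (5) gives $2t_n=Q_n[\bar x]+O(|x|^3)$, which forces $Q$ to have a positive eigenvalue. Diagonalizing shows that $\lambda_+(Q)\,Q[a]\le|Qa|^2$ for all $a$. Therefore
$$|w(x)|^2\ge(1-o(1))\,2t_n\lambda_+(Q).\tag{7}$$

In (b), points $y_n$ that nearly attain (1) tend to $0$. So (6) and (7) prove (b).

For (c), let $a\in\mathcal Q$ be an eigenvector for $\lambda_+(Q)$, so that $|Qa|^2=2\lambda_+(Q)$. By (a), choose $x_n\in Z_n$ with $x_n/\sqrt{t_n}\to a$. The unit vectors $v\in E$ with $Q[v]\ne0$ and $v\cdot Qa\ne0$ are dense in the unit sphere of $E$. For each of them, the line $a+\mathbb Rv$ meets $\mathcal Q$ at a second point, which we approximate by (a). Then (6) gives
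$$\limsup\tau_{Z_n}(x_n)/\sqrt{t_n}\le|Qa|\,/\,|Q[v]|.$$
Optimizing over $v$ and applying (b) proves (c).

For (d), first take double normals $[x_n,y_n]$ of length $\sim2r_n$. By (6), $|x_n|=O(\sqrt{t_n})$. Along a subsequence, the rescaled endpoints converge to distinct points $a,a'\in\mathcal Q$, with $Qa$ and $Qa'$ both parallel to $a'-a$. As $Q$ is invertible, $a'=-a$ and $Qa=\lambda a$ for some $\lambda>0$. Hence
$$2\lambda_+(Q)/\|Q\|^2=|a|^2=2/\lambda\ge2/\|Q\|,$$
so $Q$ is not of curvature type.

Now let $Q$ be of bottleneck type, with unit eigenvector $e$ for its positive eigenvalue. As $y\to x$ along a geodesic with unit tangent $v$, the left side of (6) tends to its curvature. If that curvature is $\sim1/r_n$, then $|Q[\bar v]|\to\|Q\|$ and (7) is asymptotically an equality. The first condition makes $v$ approach $\pm e$. The second makes $x/|x|$, and hence $w(x)/|w(x)|$, approach $\pm e$. This contradicts $v\perp w(x)$.

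Finally, let $K=1$, $x\in\partial A_n$ and $y\in A_n$. Then
$$-2\,\nabla\Phi_n(x)\cdot(y-x)\le\big(\omega Q[v]+o(1)\big)|y-x|^2,$$
with equality for $y\in\partial A_n$. The tangent cone of $A_n$ at $x$ is the half-space with inner normal $\nabla\Phi_n(x)$. So this relation replaces (6) in the proofs of (b) and (c). ∎

### 5.2 The Poisson law of necks

We treat two settings together.

- *Flat case.* Here $X_n=\mathbb R^d$, $W_n$ is a cube of side at least $1/2$, $d_n$ is the Euclidean distance, and $R:=\infty$.
- *Spherical case.* Here $X_n$ is the $d$-sphere of radius $R_n\ge1$, with $R_n\to R\le\infty$, and $W_n$ is an open hemisphere. We let $d_n(x,y)$ be the geodesic distance from $x$ to $\{y,-y\}$, and take $u=0$.

Let $F_n:X_n\to\mathbb R^k$ have independent, centered, $C^3$ Gaussian components. Its law is assumed invariant under translations or rotations, respectively. In the spherical case we also assume that $F_n$ is even or odd.

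Let $G_n^x:\mathbb R^d\to\mathbb R^k$ be $F_n$ composed with the exponential map at $x$, using an orthonormal frame that is smooth on $W_n$. Its law does not depend on $x$. The symbols $p_\omega$, $\mathbb P_\omega$ and $c$ now refer to the limit field $G$ below.

**Assumption 1.**

1. $G_n^x$ converges in law in $C^3_{\rm loc}$ to a field $G$.
2. For each component $g$ of $G$ and each $v\ne0$ with $|v|\le\pi R/2$, the vector $(g(0),\nabla g(0),g(v))$ is nondegenerate.
3. For every $\omega$, one has $\Delta(0,\omega)>0$ almost surely under $\mathbb P_\omega$.
4. $\mathrm{Cov}(F_n(x_n),F_n(y_n))\to0$ whenever $d_n(x_n,y_n)\to\infty$.

For large $n$, the level $u$ is almost surely a regular value of $F_n$. This follows from Bulinskaya's lemma [4, Proposition 6.11], applied to $\Psi(\cdot,\cdot,0)$.

We use a standard consequence of Gaussian regression and Fernique's theorem. Suppose that Gaussian fields converge in law in $C^3_{\rm loc}$, jointly with Gaussian vectors $Y_n$ whose limit is nondegenerate, and that $y_n\to y$. Then the conditional laws given $Y_n=y_n$ converge to the conditional law of the limit given $y$, and their local $C^3$ norms have uniformly Gaussian tails.

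Fix $\epsilon_n\to0$ and put $\mu_n=|W_n|\epsilon_n^2$. The *mark* of a neck $(x,\omega,t)$ of $F_n-u$ is $(s,\omega,G_n^x)$, where $s=t/\epsilon_n^2$. On the space of marks, define
$$\Lambda(ds,d\omega,dG):=p_\omega\,\Delta(0,\omega)\,ds\,d\omega\,\mathbb P_\omega(dG).$$
Let $\rho=\sqrt{2s\lambda_+(Q)}/\|Q\|$, so that the radius of the neck is $\epsilon_n\rho$. Integrating over $s$ gives
$$\Lambda(\rho<a)=c\,a^2.\tag{8}$$

Put $M=1+\|G\|_{C^3(B(0,1))}$, using a rotation-invariant norm, and let
$$\Gamma_L:=\{M<L,\ \Delta>1/L\}.$$
Call a Borel set of marks *admissible* if $s$ is bounded on it and its boundary is $\Lambda$-null. We omit the countably many $L$ for which $\Lambda(\partial\Gamma_L)>0$. Then $\{\rho<a\}\cap\Gamma_L$ is admissible. Let $N_n(\mathcal A)$ be the number of necks in $W_n$ with mark in $\mathcal A$.

**Proposition 1.** *Suppose that Assumption 1 holds. If $\mu_n\to\mu\in(0,\infty)$, then the counts $N_n(\mathcal A_i)$ of finitely many disjoint admissible sets converge jointly to independent Poisson variables with means $\mu\Lambda(\mathcal A_i)$. If $\mu_n\to0$ and $\mathcal A$ is admissible, then $\mathbb P(N_n(\mathcal A)\ge1)=\mu_n(\Lambda(\mathcal A)+o(1))$.*

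*Proof.* Throughout, $s$ is restricted to a bounded interval $[0,S]$.

*Step 1: separated necks.* For $\mathbf x=(x_1,\dots,x_j)$, put
$$Y_i=(F_n(x_i),\,\omega_i\cdot\nabla F_n(x_i)),\qquad y_i=(u-\epsilon_n^2s_i\omega_i,\,0).$$
Let $J_i$ be the absolute Jacobian of $\Psi$ at $(x_i,\omega_i,\epsilon_n^2s_i)$. When $(Y_1,\dots,Y_j)$ has a density $p$, define a measure on $j$-tuples of marks by
$$\Lambda_n^{\mathbf x}(\varphi):=\int p(y_1,\dots,y_j)\,\mathbb E\Big[\varphi\prod_iJ_i\ \Big|\ Y_i=y_i\text{ for all }i\Big]\prod_i ds_i\,d\omega_i .$$
Let $U$ be an open set of tuples on which this density exists for all $\omega_i$. The weighted Kac–Rice formula states that the expected sum of $\varphi$ over tuples of necks with positions in $U$ equals
$$\epsilon_n^{2j}\int_U\Lambda_n^{\mathbf x}(\varphi)\,d\mathbf x.\tag{9}$$
This is [4, Theorems 6.2 and 6.4], applied in charts. Its hypothesis excluding degenerate zeros holds by [4, Proposition 6.5], because $\Psi$ is $C^2$. Equality for bounded continuous $\varphi$ identifies the two measures, so (9) also holds for indicators.

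Suppose that $n$ and all the distances $d_n(x_i,x_{i'})$ tend to infinity. By items 1 and 4 of Assumption 1, the fields $G_n^{x_i}$ converge jointly to independent copies of $G$. By item 2, the density $p$ eventually exists. Since $J_i=\Delta+O(\epsilon_n^2M^{d+k})$, we get
$$\Lambda_n^{\mathbf x}\to\Lambda^{\otimes j}\quad\text{weakly}.\tag{10}$$

The case $j=1$ gives $\mathbb EN_n(\mathcal A)=\mu_n(\Lambda(\mathcal A)+o(1))$. Also, $\Lambda(\{s\le S\}\setminus\Gamma_L)\to0$ as $L\to\infty$. We may therefore assume that all the sets lie in $\Gamma_L$. Call a neck *good* if its mark lies in $\Gamma_L\cap\{s\le S\}$. By Lemma 1, for large $n$, good necks are separated by some $\eta=\eta(L)>0$.

*Step 2: close necks.* Fix $T$. We claim that the expected number of good necks in $W_n$ with another good neck within $d_n$-distance $T$ is $o(\mu_n)$.

Consider any subsequential limit of the marks of such necks. Its field has a *second singular point*. By this we mean a pair $(v,\omega')$ with $\eta\le|v|\le\min\{T,\pi R/2\}$ and
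$$G(v)=u,\qquad \omega'\cdot\nabla G(v)=0,\qquad\Delta(v,\omega')>0.$$
By (10) and the portmanteau theorem, it suffices to show that fields with a second singular point form a $\mathbb P_\omega$-null set.

Let $G_0$ have such a point $(v,\omega')$. By the implicit function theorem, for $G$ near $G_0$ in $C^2(B(0,T+1))$, the map $\Psi$ has a unique zero near $(v,\omega',0)$. Its last coordinate $t(G)$ is a $C^1$ function of $G$. Differentiate the first component of $\Psi=0$ and take the inner product with $\omega'$. This shows that the derivative of $t$ at $G_0$ in a direction $\psi$ is $-\omega'\cdot\psi(v)$.

Take $\psi=\mathrm{Cov}_\omega(G(\cdot),\,\omega'\cdot G(v))$. By item 2 and the independence of the components,
$$\omega'\cdot\psi(v)=\mathrm{Var}_\omega(\omega'\cdot G(v))>0.$$
So, in a small convex neighborhood of $G_0$, each line in the direction $\psi$ meets $\{t=0\}$ at most once. Under $\mathbb P_\omega$, the field $G$ is a nondegenerate Gaussian multiple of $\psi$ plus an independent field. By Fubini's theorem, $\{t=0\}$ is null in that neighborhood. Countably many such neighborhoods of triples $(G_0,v,\omega')$ cover all triples, which proves the claim.

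*Step 3: moments.* Let $N$ be the number of good necks in $W_n$. Let $S_j^T$ be the number of ordered $j$-tuples of them with mutual distances greater than $T$. By (9) and (10), for each $j$ there is a $T$ such that $\mathbb ES_j^T=O(\mu_n^j)$.

If $\mu_n\to0$, this bound with $j=2$ and Step 2 give $\mathbb E[N;N\ge2]=o(\mu_n)$. The second assertion follows.

Let $\mu_n\to\mu>0$, so that $|W_n|\to\infty$. Good necks are $\eta$-separated, so at least $N/C(T,L)$ of them have mutual distances greater than $T$. Hence $N^j\le C(1+S_j^T)$, and every moment of $N$ is bounded for large $n$.

By Step 2 and the Cauchy–Schwarz inequality, tuples containing a pair within distance $T$ contribute $o(1)$ to any mixed factorial moment of the counts. The remaining tuples are governed by (9) and (10), and their positions fill a proportion $1-o(1)$ of $W_n^j$. Let $n\to\infty$ and then $T\to\infty$. The mixed factorial moments converge to those of the stated Poisson variables. ∎

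### 5.3 From necks to the reach

Let $Z_n=F_n^{-1}(u)$. It remains to exclude small values of $\tau_{Z_n}$ that do not come from good necks.

**Lemma 3.** *Suppose that Assumption 1 holds. For every $\theta>0$ there are $S,C$ such that, for large $n$, the following holds outside an event of probability at most $\theta\mu_n$. Every $x\in Z_n\cap\overline{W_n}$ with $\tau_{Z_n}(x)<\epsilon_n$ lies within $C\epsilon_n$ of a neck with $s\le S$ and radius at most $(1+o(1))\tau_{Z_n}(x)$. The $o(1)$ is deterministic.*

*Proof.* Write $\epsilon=\epsilon_n$, and let $x$ be such a point. Let $\sigma$ be the least singular value of $\nabla F_n(x)$, and choose a unit vector $\omega_0$ with $|\omega_0\cdot\nabla F_n(x)|=\sigma$. Take any $z\in X_n$ within $\epsilon$ of $x$, and let $M=M(G_n^z)$.

Some $y\in Z_n$ makes the quotient (1) smaller than $\epsilon$, and then $|y-x|<2\epsilon$. Taylor's formula gives
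$$\delta_{T_xZ_n}(y-x)\le\big(CM/\sigma+\tfrac12\big)|y-x|^2,$$
where the term $\tfrac12$ accounts for the curvature of the sphere. Thus $\sigma\le CM\epsilon$. Every unit vector $\omega$ within $\epsilon$ of $\omega_0$ therefore satisfies
$$|F_n(z)-u|\le CM\epsilon,\qquad|\omega\cdot(F_n(z)-u)|\le CM\epsilon^2,\qquad|\omega\cdot\nabla F_n(z)|\le CM\epsilon.\tag{11}$$
These pairs $(z,\omega)$ form a set $U_x$ of measure at least $\epsilon^{d+k-1}/C$.

Now fix a deterministic pair $(z,\omega)$, and let $Y=(F_n(z),\omega\cdot\nabla F_n(z))$ have density $p$. On the event $2^{j-1}\le M<2^j$, the conditions (11) confine $Y$ to a set of volume at most $C2^{j(d+k)}\epsilon^{d+k+1}$. For fixed $j$, this set shrinks to $(u,0)$. Gaussian regression gives, uniformly in $y$, $\omega$ and large $n$,
$$p(y)\,\mathbb P(M\ge b\mid Y=y)\le Ce^{-b^2/C}.$$
Summing over $j$ and using the convergence of the conditional laws, we find
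$$\limsup_n\ \epsilon^{-(d+k+1)}\!\int\mathbb P\big((11)\text{ holds},\ (\omega,G_n^z)\notin\Gamma_L\big)\,d\omega\le C\sum_{j\ge1}2^{j(d+k)}\!\int\min\{e^{-4^j/C},\,\mathbb P_\omega(\Gamma_L^c)\}\,d\omega.$$
Call the right side $e_L$. By item 3 and dominated convergence, $e_L\to0$ as $L\to\infty$.

Suppose that, for some $x$, no pair in $U_x$ lies in $\Gamma_L$. Then the pairs outside $\Gamma_L$ that satisfy (11), with $z$ within $\epsilon$ of $W_n$, have measure at least $\epsilon^{d+k-1}/C$. By Markov's inequality, this has probability at most $C(e_L+o(1))\mu_n$. Choose $L$ so that this is at most $\theta\mu_n$ for large $n$.

Outside that event, each $x$ has a pair $(z,\omega)\in U_x$ in $\Gamma_L$. Lemma 1 gives a zero of $\Psi$ within $C\epsilon$ of $(z,\omega,0)$. Its coordinate $t$ is nonzero because $u$ is a regular value. After a change of sign it is a neck, with $\Delta\ge1/(2L)$ for large $n$. Lemma 2(b) bounds its radius, and (2) then bounds $s$. ∎

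Let $\mathcal R_n$ denote $\mathrm{reach}(Z_n;W_n)$ in the flat case and $\mathrm{reach}(Z_n)$ in the spherical case.

**Proposition 2.** *If Assumption 1 holds and $\mu_n$ converges to a finite limit, then*
$$\mathbb P(\mathcal R_n<\epsilon_n)=1-e^{-c\mu_n}+o(\mu_n).$$

*Proof.* By (9) with $j=1$ and invariance, the expected number of necks with bounded $s$ within $O(\epsilon_n)$ of $\partial W_n$ is $o(\mu_n)$. We may disregard them. In the spherical case, antipodal symmetry shows that $\mathcal R_n$ is the infimum of $\tau_{Z_n}$ over $\overline{W_n}$.

Fix $\theta\in(0,1)$. By Lemma 2(c), for large $n$, a neck with mark in $\{\rho<1-\theta\}\cap\Gamma_L$ has a point with $\tau_{Z_n}<\epsilon_n$ within $O(\epsilon_n)$ of it. Hence
$$\mathbb P(\mathcal R_n<\epsilon_n)\ge\mathbb P\big(N_n(\{\rho<1-\theta\}\cap\Gamma_L)\ge1\big)-o(\mu_n).$$
Conversely, take $S$ from Lemma 3, and take $L$ so large that $\Lambda(\{s\le S\}\setminus\Gamma_L)<\theta$. Then
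$$\mathbb P(\mathcal R_n<\epsilon_n)\le\mathbb P\big(N_n(\{\rho<1+\theta\}\cap\Gamma_L)\ge1\big)+2\theta\mu_n+o(\mu_n).$$
Apply Proposition 1 and (8), then let $L\to\infty$ and $\theta\to0$. ∎

**Remark 1.** In the flat case with $k=1$, Lemma 3 and Proposition 2 also hold for $A_n=\{F_n\ge u\}$, with $c'$ in place of $c$. Indeed, $\tau_{A_n}$ is infinite at interior points. At a boundary point, $\tau_{A_n}(x)<\epsilon$ and Taylor's formula again give $|\nabla F_n(x)|\le CM\epsilon$. The rest of the argument uses the last sentence of Lemma 2, and (8) holds with $c'$ for the modified radius.

### 5.4 Proofs of the results in Section 3

**Proof of Theorem 1.** Take $F_n=G=F$. Items 1 and 4 of Assumption 1 are immediate.

Let $f$ be a component of $F$, with spectral measure $\nu$. This measure gives no mass to any affine hyperplane. Otherwise a one-dimensional projection of $\nu$ would have an atom, and by Wiener's theorem the covariance would not tend to zero along the corresponding line.

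A linear relation $af(v)+bf(0)+w\cdot\nabla f(0)=0$, with $v\neq0$, means that
$$ae^{i\xi\cdot v}+b+i\,w\cdot\xi=0\quad\text{for }\nu\text{-almost every }\xi.$$
If $a\ne0$, the real part confines $\nu$ to countably many hyperplanes. So $a=b=0$, and then $w=0$. This proves item 2.

For item 3, note that $\nabla F(0)$ is nondegenerate and independent of $(F(0),\nabla^2F(0))$. Under $\mathbb P_\omega$, therefore, $P$ is almost surely onto, and given $P$ the form $Q$ on $E$ is Gaussian.

Choose a component $f$ whose coefficient in $\omega$ is nonzero. The support of $(f(0),\nabla^2f(0))$ is the span of the vectors $(1,-\xi\otimes\xi)$ with $\xi\in\operatorname{supp}\nu$. So the support of $Q$ is an affine space whose directions include all forms
$$v\mapsto\sum_ja_j(\xi_j\cdot v)^2,\qquad\sum_ja_j=0,\quad\xi_j\in\operatorname{supp}\nu.$$
One of these forms is nondegenerate on $E$. If $\dim E\ge2$, take $\xi_j$ that project to a basis of $E$, with all $a_j\ne0$. If $E=\mathbb Re$, take two points with $|\xi_1\cdot e|\ne|\xi_2\cdot e|$. Thus $\det Q$ is a nonzero polynomial on the support, which proves item 3.

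Moving far along this direction or its opposite shows that each of $Q$ and $-Q$ has a positive eigenvalue with positive probability. Hence $c>0$, and $c'>0$ when $k=1$. Both are finite because $|\det Q|/\lambda_+(Q)\le\|Q\|^{d-k}$.

To prove uniformity, take any sequence $(W_n,\epsilon_n)$ with $\epsilon_n\to0$, and pass to a subsequence on which $\mu_n$ converges in $[0,\infty]$. If the limit is finite, apply Proposition 2. If it is infinite, apply Proposition 2 with the smaller threshold $\sqrt{\mu/|W_n|}$ and let $\mu\to\infty$. Remark 1 gives the result for $\mathrm{reach}(A;W)$.

For $r$-convexity we localize the proof of [9, Theorem 1]. Let $W^+$ and $W^-$ be the cube $W$ with its faces moved outward and inward by $\epsilon$.

Suppose that $\mathrm{reach}(A;W^+)\ge\epsilon$, and let $r<\epsilon$ and $p\in W\setminus A$. If $B(p,r)$ meets $A$, then a nearest point of $A$ to $p$ lies in $W^+$. The open ball of radius $\epsilon$ tangent there contains $p$ and misses $A$. So in all cases $p$ lies in a closed $r$-ball that misses $A$, and $\mathrm{rconv}(A;W)\ge\epsilon$.

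Suppose instead that $\tau_A(x)<r<\epsilon$ for some $x\in W^-$. If $A_{\bullet r}\cap W=A\cap W$, then points of $A^c$ tending to $x$ lie in $r$-balls that miss $A$. A limit of these balls is tangent to $\partial A$ at $x$, which gives the contradiction $\tau_A(x)\ge r$. So $\mathrm{rconv}(A;W)<\epsilon$. Since $|W^\pm|\sim|W|$, the result follows. ∎

**Proof of Corollary 1.** Definition 1 always gives $\mathrm{reach}_\beta\ge\beta$. Fix $\theta>0$ and take $\epsilon_n=\beta$. For large $L$, the marks in $\Gamma_L$ with $\lambda_{\max}(Q)>0$ and
$$1+\theta<\sqrt{2s/\lambda_{\max}(Q)}<1+2\theta$$
form an admissible set of positive measure. Apply Proposition 1 to a central subcube of volume $\mu/\beta^2$ and let $\mu\to\infty$. This shows that such a neck exists with probability tending to $1$.

The quadric $\{Q[v]=2t\}$ has two antipodal points nearest to its center, at distance $\sqrt{2t/\lambda_{\max}(Q)}$. By Lemma 2(a), $Z$ has two points whose half-distance, and whose midpoint's distance to $Z$, are both asymptotic to this number. So $\mathrm{reach}_\beta(Z;W)\le(1+2\theta+o(1))\beta$. ∎

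**Proof of Corollary 2.** If $|W|h^2\to0$, then $\mathrm{reach}(Z;W)\ge\sqrt d\,h$ with probability tending to $1$. On that event, every component contained in $W$ contains an open ball of radius $\sqrt d\,h$, and hence a lattice point.

Let $|W|h^2\to\infty$ and fix $\theta>0$. By (5), a good neck with positive definite $Q$ lies in a component of diameter $O(\sqrt t)$. As in the previous proof, with probability tending to $1$ the central half of $W$ contains a component of diameter at most $\theta h$. Translate $F$ by an independent uniform vector in $[0,h)^d$, which does not change its law. The translated component meets the lattice with probability at most $\theta^d$. Let $\theta\to0$. ∎

**Proof of Theorem 2.** Rescale the sphere to radius $\sqrt D$. By the subsequence argument used for Theorem 1, it suffices to treat the two cases where $D$ is constant and where $D\to\infty$, with $\mu_n$ converging to a finite limit. In both, the rescaled threshold $\sqrt D\,\epsilon$ tends to zero.

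We first compute the constant. The product $c|W|\epsilon^2$ is invariant under rescaling, so we work on the unit sphere. The field $\omega\cdot F$ is a Kostlan polynomial, independent of the $\omega^\perp$-component of $F$. Reading off the coefficients of degree at most two at a pole gives the following.

- The density is $p_\omega=(2\pi)^{-(d+k)/2}D^{-d/2}$.
- $P$ is a $(k-1)\times d$ matrix of independent $N(0,D)$ entries, so $\mathbb E\det(PP^T)=D^{k-1}d!/(m+1)!$.
- Under $\mathbb P_\omega$, and given $P$, the form $Q$ has the law of $\sqrt{D(D-1)}\,\Xi$.

With $|W|=|\mathbb S^d|/2$, formula (3) gives $c|W|=C_{d,k}D^{k/2}(D-1)^{m/2+1}$.

For constant $D$, items 1 and 4 of Assumption 1 are trivial, and item 3 follows from the list above. Item 2 holds because, for $y\ne\pm x$, the $D$-th power of a suitable linear form vanishes with its gradient at $x$ but not at $y$.

For $D\to\infty$, the rescaled covariances converge locally, with all derivatives, to $e^{-|v-v'|^2/2}$; see [15, Section 2.5]. This gives item 1. Items 2 and 3 for the limit were checked in the proof of Theorem 1. Item 4 follows from $\cos^D\phi\le e^{-D\phi^2/2}$ on $[0,\pi/2]$. The limit field satisfies the list above with $D$ and $D(D-1)$ replaced by $1$. So $c\mu_n=C_{d,k}D^{d/2+1}\epsilon^2$, which is asymptotic to the stated exponent. Proposition 2 completes the proof. ∎

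**Proof of Theorem 3.** Rescale the sphere to radius $\ell$. The covariances converge locally, with all derivatives, to that of the random plane wave [15, Section 2.5]. This gives items 1–3 as before. Item 4 follows from the bound $|P_\ell(\cos\phi)|\le(\ell\sin\phi)^{-1/2}$ for Legendre polynomials [17, Theorem 7.3.3]. Apply Proposition 2 with $|W_n|=2\pi\ell^2$, $\epsilon_n=s/\ell$ and the constant of Example 3. ∎

**Proof of Theorem 4.** Work on the sphere of radius $\sqrt D$ and fix $\theta>0$. Choose $\epsilon_n$ so that $\mu_n=\mu$ is a large constant, and then take $L$ large. By Propositions 1 and 2 and Lemmas 2(c) and 3, the following hold for large $n$ with probability at least $1-\theta$.

- We have $\mathcal R_n<\epsilon_n$.
- Among the necks with marks in $\Gamma_L$, the one of least radius is unique up to the antipodal map. Its radius is $(1+o(1))\mathcal R_n$, and all other radii are larger by a fixed factor greater than $1$.
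- Every point with $\tau_{Z_n}(x)=\mathcal R_n$ lies within $O(\epsilon_n)$ of that neck or its antipode.
- The eigenvalues of its form $Q$ lie in a fixed compact subset of the bottleneck type or of the curvature type.

The last item uses that both types are open, and that a GOE matrix with a positive eigenvalue almost surely has one of them.

The points that witness (B) or (C) satisfy $\tau_{Z_n}(x)=\mathcal R_n$. So Lemma 2(d) excludes (C) when the neck has bottleneck type, and excludes (B) when it has curvature type. Since at least one of (B) and (C) holds, the type decides between them.

The computation giving (8) shows that the marks of bottleneck type with $\rho<a$ have measure $b_mca^2$, for every $a$. In the limiting Poisson process, the mark of least radius is therefore of bottleneck type with probability $b_m$. Letting $\theta\to0$ proves both limits.

The value of $b_1$ was computed in Example 2. For the last assertion, the large deviation principle for the empirical spectral measure [7] shows that $\Xi$ has at most one positive eigenvalue with probability at most $e^{-\kappa'm^2}$, for some $\kappa'>0$ and large $m$. Also, $\mathbb E\|\Xi\|^{2m+4}\le e^{O(m\log m)}$. By the Cauchy–Schwarz inequality, $b_m\gamma_m\le e^{-\kappa'm^2/3}$ for large $m$.

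It remains to bound $\gamma_m$ from below. The determinant is affine in each diagonal entry, so induction on the size gives $\mathbb E|\det\Xi|\ge(2/\sqrt\pi)^{m+1}\ge1$. At least one of $\pm\Xi$ has a positive eigenvalue. Hence
$$\gamma_m\ge\tfrac12\mathbb E\big[|\det\Xi|\,\|\Xi\|\big]\ge\tfrac12\mathbb E|\det\Xi|^{1+1/(m+1)}\ge\tfrac12.\qquad∎$$
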